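# On the Typical Cost of Training in Imagination

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained in imagination is optimized inside a learned model and then deployed in the real system. For deterministic dynamics, guarantees on its return rest on contraction or stabilizability, because model errors can otherwise grow exponentially along a rollout. We show that this growth is almost never an obstacle to control. Take a smooth system with a compact trapping region, an invertible state Jacobian and at least one continuous action, and apply one arbitrarily small random perturbation to it. The result is still deterministic, and it may be unstable, chaotic and underactuated. With probability one, a policy trained against small disturbances in any model of this system loses at most $(2\varepsilon_{\rm rew}+C\varepsilon_{\rm dyn}^{\kappa})/(1-\gamma)$ relative to the true optimum. Here $\varepsilon_{\rm rew}$ and $\varepsilon_{\rm dyn}$ are the model's errors, and neither $C$ nor $\kappa>0$ depends on the discount $\gamma$. A single budget of dynamics and reward samples therefore serves every horizon. Examples show that the theorem fails without the perturbation, for a fixed policy, and for training without disturbances.

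## 1 Introduction

Training in imagination replaces the environment by learned dynamics and reward models while the policy is optimized. Timor et al. (2026) bound the resulting return error by

$$
\frac{\varepsilon_{\rm rew}}{1-\gamma}+\frac{\gamma L_r(1+L_\pi)}{(1-\gamma)\bigl(1-\gamma L_f(1+L_\pi)\bigr)}\,\varepsilon_{\rm dyn}, \tag{1}
$$

where $L_f,L_r,L_\pi$ are Lipschitz constants of the dynamics, reward and policy. From (1) they derive a goal for representation learning and a rule for dividing a sample budget.

The bound requires $\gamma L_f(1+L_\pi)<1$, and they leave the other regime open. Every system with an unstable equilibrium enters that regime once the horizon is long. Worst-case analysis offers little there, since value functions can have Hölder exponents that tend to zero as $\gamma\to1$ (Wang et al., 2023).

This leaves three questions. Does the worst case describe typical systems? What lets a policy succeed when imagined and real rollouts diverge exponentially? Must the number of dynamics samples grow with the horizon?

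**Our contribution.** We remove the contraction hypothesis for almost every smooth system, with no assumption of stability, controllability or process noise.

1. **Return error.** Theorem 1 shows that dynamics error carries the same horizon factor $1/(1-\gamma)$ as reward error. The comparison is with the global optimum over all policies.
2. **Mechanism.** Lemmas 1 and 2 show that, in a typical system, actions can cancel a half-space of small errors. Lemma 3 shows that one stationary change of the dynamics can keep the errors in these half-spaces along a near-optimal path. Lemma 4 shows that a random system rarely needs this change.
3. **Sample budget.** Corollary 1 gives numbers of dynamics and reward samples that are polynomial in the inverse accuracy and independent of the horizon.
4. **Necessity.** Proposition 1 shows that three natural strengthenings of the theorem are false.

**Notation.** States lie in $\mathbb X$, which is $\mathbb R^n$ with any chosen coordinates taken modulo 1 to represent angles. Fix a compact $\mathcal S\subseteq\mathbb X$, and let $\mathcal A_u=[-u,u]^m$ with $m\ge1$. Put $\mathcal K=\mathcal S\times\mathcal A_1$, and let $\mathcal K^+$ be its closed 1-neighborhood. The reward $r:\mathbb X\times\mathbb R^m\to[0,1]$ is Lipschitz. The initial state has a bounded density on $\mathcal S$.

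For $\mathcal M=(\mathcal S,\mathcal A_u,f,r,\gamma)$, let $J(\pi,\mathcal M)=\mathbb E\sum_t\gamma^tr(s_t,a_t)$ and $J^*(\mathcal M)=\sup_\pi J(\pi,\mathcal M)$. Policies are deterministic and measurable, and may depend on the history. The horizon is $H=1/(1-\gamma)$.

A learned model $\hat{\mathcal M}$ replaces $f,r$ by measurable maps $\hat f:\mathcal S\times\mathcal A_u\to\mathcal S$ and $\hat r$, with $\|\hat f-f\|\le\varepsilon_{\rm dyn}$ and $|\hat r-r|\le\varepsilon_{\rm rew}$ on $\mathcal S\times\mathcal A_u$. Norms are Euclidean.

## 2 Related work

The simulation lemma of Kearns and Singh (2002) was carried to Lipschitz models by Asadi et al. (2018) and to latent models by Gelada et al. (2019). Like (1), these Lipschitz results need the dynamics to expand by less than $1/\gamma$. For a policy with Lyapunov exponent $\lambda>\log(1/\gamma)$, Wang et al. (2023) obtain the Hölder exponent $\log(1/\gamma)/\lambda$ for its value function and show that it is attained. Unlike these bounds, Theorem 1 has an exponent and a constant that do not depend on $\gamma$.

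Exponential error growth can be avoided under further assumptions. Process noise smooths the value function (Kakade et al., 2020; see also Belomestny, 2026). Pfrommer et al. (2023) use stabilizing feedback for the linearized dynamics to reach locally optimal policies. Moldenhauer et al. (2026) give stability and suboptimality guarantees for regulation with a surrogate model. Training against bounded disturbances is standard robust control (Iyengar, 2005; Grüne and Junge, 2008), and nominally optimal feedback is known to be fragile (Grimm et al., 2004). Unlike this work, we bound the global price of robustness for noiseless systems with an arbitrary Lipschitz reward.

In continuous time, singular trajectories of generic control-affine systems have corank one (Bonnard and Kupka, 1997; Chitour et al., 2008). Lemma 1 is a discrete-time statement of this kind. Colonius and Kliemann (2000) show, under an inner-pair condition, that exact and approximate controllability regions agree for all but countably many control ranges. We borrow from them the idea of varying the actuator limit. Unlike these qualitative results, Theorem 1 gives a rate.

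The random model follows smoothed analysis (Spielman and Teng, 2004) and prevalence (Hunt et al., 1992). That an optimum rarely depends on a barely satisfied random constraint is a theme of Beier and Vöcking (2006). Lemma 4 is a continuous analogue of the bound on the average sensitivity of narrow DNF formulas (Boppana, 1997). The exchange of continuations in Lemma 3 is in the spirit of the graph theorem of Mather (1991). For very long horizons we use the comparison of discounted and mean payoffs from Zwick and Paterson (1996).

## 3 Return error in typical systems

How much return does a model error cost in a typical system? We first specify what typical means.

Call a $C^3$ map $f_0:\mathbb X\times\mathbb R^m\to\mathbb X$ *admissible* if $f_0(\mathcal K)$ lies in the interior of $\mathcal S$ and $\partial_sf_0$ is invertible on $\mathcal K$. The second condition holds for every system obtained by sampling the flow of a smooth differential equation with piecewise constant input. The map $f_0$ need not depend on the action at all.

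Fix an integer $q\ge4$. For $k\ge1$, let $\psi_{k,j}$ be the tensor-product B-splines of degree $q$ on the grid of mesh $2^{-k}$ whose supports meet $\mathcal K^+$, periodized in the angular coordinates. We use these standard properties (de Boor, 2001):

- They are nonnegative and sum to one on $\mathcal K^+$.
- There are $O(2^{k(n+m)})$ of them. Their supports have diameter $O(2^{-k})$, and a ball of radius $2^{-k}$ meets $O(1)$ supports.
- They are $C^{q-1}$, with derivatives of order $i$ bounded by $O(2^{ki})$.
- For large $k$, they reproduce any quadratic polynomial near any interior point of $\mathcal K^+$.

**Definition 1 (random system).** Given an admissible $f_0$ and $\sigma\in(0,1)$, let

$$
f=f_0+\sigma\sum_{k\ge1}2^{-qk}\sum_j\xi_{k,j}\,\psi_{k,j}.
$$

The coordinates of the vectors $\xi_{k,j}\in[-1,1]^n$ are independent, with density proportional to $\exp(-1/(1-x^2))$. The actuator limit $u$ is independent of them and uniform on $[1-\sigma,1]$.

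Every draw has $\|f-f_0\|_{C^{q-1}}=O(\sigma)$. We take $\sigma$ small enough that every draw is admissible. The system is drawn once and is then stationary and deterministic.

**Definition 2 (robust training).** A *disturbed imagined rollout* is a sequence in $\mathcal S$ with $\|s_{t+1}-\hat f(s_t,a_t)\|\le\varepsilon_{\rm dyn}$. A policy is *robustly trained* if, from each initial state, it maximizes the infimum of $\sum_t\gamma^t\hat r(s_t,a_t)$ over its disturbed imagined rollouts.

Robust training uses only the learned model and the bound $\varepsilon_{\rm dyn}$. If the maximization has an additive error, that error is added to (2) below.

**Theorem 1 (model errors do not compound).** *Fix an admissible $f_0$, the parameters $q$ and $\sigma$, the reward and the initial distribution. With probability one over $(f,u)$, there is $C<\infty$ such that for every $\gamma\in[0,1)$, every learned model and every robustly trained policy $\hat\pi$,*

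$$
J^*(\mathcal M)-J(\hat\pi,\mathcal M)\le\frac{2\varepsilon_{\rm rew}+C\,\omega(\varepsilon_{\rm dyn})}{1-\gamma}, \tag{2}
$$

$$
\bigl|J^*(\mathcal M)-J^*(\hat{\mathcal M})\bigr|\le\frac{\varepsilon_{\rm rew}+C\,\omega(\varepsilon_{\rm dyn})}{1-\gamma}, \tag{3}
$$

*where*

$$
\omega(\varepsilon)=\min\bigl\{\varepsilon^{\kappa},\,(H\varepsilon)^{\kappa'}\bigr\},\qquad
\kappa=\frac1{5(n+m+q+1)},\qquad \kappa'=\frac1{5(q+1)}.
$$

*Proof.* See Appendix A.5. ∎

The first term of $\omega$ does not involve the horizon. The second allows a polynomial horizon factor in exchange for an exponent that does not involve the dimension. Neither exponent depends on a Lipschitz constant. The learned model may be discontinuous, and it may be chosen adversarially after the system is drawn.

### 3.1 What cannot be dropped

**Proposition 1 (three failures).** *For each statement below there are an admissible $f_0$ with $n=m=1$, a reward and an initial distribution with the following property. For every small $\varepsilon>0$, some model with $\varepsilon_{\rm dyn}=\varepsilon$ and $\varepsilon_{\rm rew}=0$ behaves as stated when $\gamma\to1$.*

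- *(a) No perturbation. For $f=f_0$, we have $(1-\gamma)\,|J^*(\mathcal M)-J^*(\hat{\mathcal M})|\to1$.*
- *(b) A fixed policy. For small $\sigma$ and every draw, the policy $\pi\equiv0$ has $\limsup\,(1-\gamma)\,|J(\pi,\mathcal M)-J(\pi,\hat{\mathcal M})|\ge1/4$.*
- *(c) No disturbances. For small $\sigma$ and every draw, if $\pi_\gamma$ is optimal in $\hat{\mathcal M}$ from each initial state, then $\liminf\,(1-\gamma)\bigl(J^*(\mathcal M)-J(\pi_\gamma,\mathcal M)\bigr)\ge1/3$.*

*Proof.* See Appendix A.6. ∎

By (b), Theorem 1 cannot come from a simulation lemma that holds policy by policy, as (1) does. By (c), the disturbances in Definition 2 are needed even in typical systems.

## 4 How feedback absorbs model error

Why can a robust policy be nearly optimal? For continuous dynamics $g$, define optimistic and pessimistic values on $\mathbb X$ as the bounded solutions of

$$
V^{+}_{g,u,\varepsilon}(s)=\max_{a\in\mathcal A_u}\ \max_{\|s'-g(s,a)\|\le\varepsilon}\bigl[(1-\gamma)r(s,a)+\gamma V^{+}_{g,u,\varepsilon}(s')\bigr],
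$$

$$
V^{-}_{g,u,\varepsilon}(s)=\max_{a\in\mathcal A_u}\ \min_{\|s'-g(s,a)\|\le\varepsilon}\bigl[(1-\gamma)r(s,a)+\gamma V^{-}_{g,u,\varepsilon}(s')\bigr].
$$

The value $V^-$ is the largest normalized return that a policy can guarantee against disturbances of size $\varepsilon$. Both functions take values in $[0,1]$. As uniform limits of value iteration, they are jointly continuous in $s$, $u$ and the spline coefficients of $g$. Theorem 1 follows from a bound on $V^+-V^-$.

Along a trajectory $x_t=(s_t,a_t)\in\mathcal K$ of $f$, put $A_t=\partial_sf(x_t)$, $B_t=\partial_af(x_t)$ and

$$
Y_t=D^2f(x_t)\bigl[(-A_t^{-1}B_te_1,\,e_1),\,(0,\,e_1)\bigr],
$$

where $e_1$ is the first basis vector of $\mathbb R^m$.

**Definition 3 (regular system).** A *singular costate* along a trajectory is a sequence $p_t\in\mathbb R^n$ with $p_t=A_t^\top p_{t+1}$ and $B_t^\top p_{t+1}=0$ for all $t$. It is *flat* if also $\langle p_{t+1},Y_t\rangle=0$ for all $t$. An admissible $f$ is *regular* if, along every infinite trajectory in $\mathcal K$, the singular costates form a space of dimension at most one and no nonzero singular costate is flat.

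**Lemma 1 (typical systems are regular).** *The random map $f$ is almost surely regular.*

*Proof.* See Appendix A.1. ∎

We identify a draw with its coefficient array. These arrays form a compact metrizable space, on which $f$ varies continuously in $C^3$. Let $F(s,\mathbf a)$ be the state reached from $s$ under the actions $\mathbf a=(a_0,\dots,a_{T-1})$.

**Lemma 2 (one-sided steering).** *Let $E$ be a compact set of regular draws. There are $T$ and $K$ such that every $f\in E$ and $(s,\mathbf a)\in\mathcal S\times\mathcal A_1^T$ admit a unit vector $p$ with the following property. If $\rho=\|x\|+\|y\|\le1/K$ and $\langle p,x-y\rangle\ge K\rho^2$, then some $\mathbf a'\in(\mathbb R^m)^T$ satisfies*

$$
\|\mathbf a'-\mathbf a\|\le K\sqrt\rho,\qquad F(s+x,\mathbf a')=F(s+y,\mathbf a).
$$

*Proof.* See Appendix A.2. ∎

Lemma 2 cancels errors on one side only, and a disturbance can push to the other side. A small drift toward the good side would overpower the disturbance. The drift must be stationary, however, and a long trajectory can visit one region many times with different good sides.

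Optimality resolves this conflict. In each small region we choose the drift that suits the next state of highest value. A visitor whom this drift would harm can steer, with room to spare, into either its own continuation or the continuation of that best state.

Fix a finite set $\mathcal U$ of unit vectors in $\mathbb R^n$ such that every unit vector is within $1/4$ of a member.

**Lemma 3 (a favorable drift exists).** *Let $E$ be a compact set of regular draws. There are $C$ and $M$ such that the following holds for all large $k$, with $\ell=2^{-k}$. Let $f\in E$, $u\le1$, $\gamma\in[0,1)$, $0<\varepsilon\le\ell^q$ and $z\in\mathcal S$. Then there are an index set $I$ with $|I|\le C\min\{\ell^{-(n+m)},kH\}$ and directions $d,\,d_j\in\mathcal U$, $j\in I$, such that*

$$
V^-_{g,\,u+C\sqrt\ell,\,\varepsilon}(z+td)\ \ge\ V^+_{f,u,\varepsilon}(z)-C\sqrt\ell\qquad\text{for all }t\in[\ell^3,\ell].
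$$

*Here $g=f+\sum_j\zeta_j\psi_{k,j}$ is any map with $\|\zeta_j\|\le2\sqrt n\,\ell^q$ for all $j$ and $\zeta_j\in[M\varepsilon,\infty)\,d_j$ for $j\in I$.*

*Proof.* See Appendix A.3. ∎

Lemma 3 bounds the pessimistic value of nearby systems. The next lemma transfers the bound to the random system itself, although the favorable directions depend on the draw.

**Lemma 4 (tight margins are rare).** *Let $\xi_1,\dots,\xi_D$ be independent points of $\mathbb R^n$ or $\mathbb X$, with a common density $\varphi$ of compact support $\mathcal B$. Let $0<\eta\le\tau$ and $\Delta\ge0$. Let $\mathcal B'\subseteq\mathcal B$ be closed, with $\varphi(x+y)\ge\varphi(x)/2$ whenever $x\in\mathcal B'$ and $\|y\|\le\tau$. Let $G^+,G^-$ be continuous $[0,1]$-valued functions on the whole product space, and let $\Omega\subseteq(\mathcal B')^D$ be measurable.*

*Suppose each $\xi\in\Omega$ has an index set $I$ with $|I|\le w$ and directions $d_j\in\mathcal U$ such that $G^-(\xi')\ge G^+(\xi)-\Delta$ whenever*

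$$
\xi'_j\in\xi_j+[\eta,2\tau]\,d_j\ \ (j\in I),\qquad \xi'_j\in\mathcal B\ \ (j\notin I).
$$

*Then $\mathbb E\bigl[(G^+-G^-)\mathbf 1_\Omega\bigr]\le\Delta+4|\mathcal U|\,w\,\eta/\tau$.*

*Proof.* See Appendix A.4. ∎

## 5 The sample budget at long horizons

Timor et al. (2026) assume power laws $\varepsilon_{\rm dyn}=A_dN_{\rm dyn}^{-\alpha}$ and $\varepsilon_{\rm rew}=A_rN_{\rm rew}^{-\beta}$ in the numbers of dynamics and reward samples. Their allocation rule inherits the pole of (1), so it shifts the budget toward dynamics as $\gamma L_f(1+L_\pi)\to1$. In typical systems, the required number of dynamics samples stays bounded.

**Corollary 1 (one budget for all horizons).** *Assume the power laws in the setting of Theorem 1. Almost surely there is $C$ such that, for every $\Delta\in(0,1)$, the sample sizes*

$$
N_{\rm dyn}\ge C\Delta^{-1/(\alpha\kappa)},\qquad N_{\rm rew}\ge C\Delta^{-1/\beta}
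$$

*ensure $(1-\gamma)\bigl(J^*(\mathcal M)-J(\hat\pi,\mathcal M)\bigr)\le\Delta$ for every $\gamma$ and every robustly trained $\hat\pi$.*

*Proof.* Insert the power laws into (2) and use $\omega(\varepsilon)\le\varepsilon^\kappa$. ∎

When samples can be placed on a net of $\mathcal S\times\mathcal A_u$, nearest-neighbor regression attains the power laws with $\alpha=\beta=1/(n+m)$. No scaling assumption is then needed.

## 6 Discussion

Lipschitz constants govern how long a model can predict an open-loop rollout. For typical systems with continuous actions, Theorem 1 shows that they do not limit the horizon over which the model supports near-optimal control.

The result has several limits. The constant $C$ is not explicit and may be large when $\sigma$ is small. The exponents are not claimed to be sharp, and where (1) applies it has the better dependence on $\varepsilon_{\rm dyn}$. The reward is fixed before the draw, and model errors are measured uniformly. Finally, the perturbation destroys exact structure such as conservation laws or exogenous variables. The theorem does not address typical behavior within such structured classes.

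## A Full proofs

### A.1 Proof of Lemma 1

**A counting principle.** Consider finitely many equations whose unknowns range over a finite-dimensional manifold and determine distinct points $x_1,\dots,x_N$ in the interior of $\mathcal K^+$. Suppose the equations are smooth in the unknowns and in the 2-jets of $f$ at these points, wherever the state Jacobians are invertible. Suppose also that their differential with respect to the jets is onto. If there are more equations than unknowns, then almost surely there is no solution.

To see this, fix a large $k$ and restrict to the open set of unknowns for which no level-$k$ support contains two of the points. By polynomial reproduction, the level-$k$ coefficients map affinely onto the $N$ jets. Condition on the other levels. Since $f$ is $C^3$, the pairs of unknowns and level-$k$ coefficients that solve the equations form a $C^1$ manifold. Its dimension is less than the number of coefficients, so its projection to the coefficients is Lebesgue-null. A union over $k$ proves the principle.

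**The graph of a trajectory.** Suppose an infinite trajectory violates Definition 3. Form a directed graph whose vertices are its distinct states and whose edges are its distinct pairs $x=(s,a)$, leading from $s$ to $f(x)$. We select a finite piece of the trajectory, with $N$ distinct edges and $N'$ distinct vertices, of one of three types.

1. If there are infinitely many edges, take an initial piece with $N=3n$. Then $N'\le N+1$.
2. If there are finitely many edges and fewer vertices than edges, take an initial piece containing every edge. Then $N'\le N-1$.
3. Otherwise each vertex has exactly one outgoing edge, so the trajectory eventually repeats a simple cycle. Take one turn of the cycle. Then $N'=N$.

In type 3, the periodic tail also violates Definition 3. The initial values of its singular costates form a space that is invariant under the transport $A_{N-1}^{-\top}\cdots A_0^{-\top}$. If this space has dimension at least two, it contains an invariant plane, as every real linear map in dimension at least two does. Otherwise it is an invariant line of flat costates.

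**The equations.** There are countably many combinatorial patterns of such pieces. Fix one. The unknowns are the vertex positions, the edge actions, and a line or plane of initial costates. A line contributes $n-1$ unknowns and a plane contributes $2(n-2)$. Later costates are determined by $p_{t+1}=A_t^{-\top}p_t$. We impose the following equations.

- Each edge is mapped to its head. These $Nn$ equations are submersive in the values $f(x_i)$.
- In type 3, the line or plane is invariant. This is $n-1$ or $2(n-2)$ equations. They are submersive in the state Jacobians, because each occurs once in the transport and $GL_n$ acts transitively on Grassmannians.
- At the first traversal of each edge, $B_t^\top p_{t+1}=0$. This is $Nm$ equations for a line and $2Nm$ for a plane, submersive in the action Jacobians.
- For a flat line, $\langle p_{t+1},Y_t\rangle=0$ at the first traversal of each edge. These $N$ equations are submersive in the derivatives $\partial_{a_1}^2f(x_i)$.

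In this order, the differential with respect to the jets is block triangular, hence onto. The counts are as follows.

| Type | Costates | Unknowns minus $Nn$, at most | Equations minus $Nn$ |
|---|---|---|---|
| 1 | plane | $Nm+3n-4$ | $2Nm$ |
| 1 | flat line | $Nm+2n-1$ | $Nm+N$ |
| 2 | line | $Nm-1$ | $Nm$ |
| 3 | invariant plane | $Nm+2(n-2)$ | $2Nm+2(n-2)$ |
| 3 | invariant flat line | $Nm+n-1$ | $Nm+N+n-1$ |

Each row has more equations than unknowns, so the counting principle excludes every violation almost surely. ∎

### A.2 Proof of Lemma 2

**Finite windows.** There is $T_0$ such that the conditions of Definition 3 hold along every trajectory of length at least $T_0$, for every $f\in E$. Otherwise take violations of unbounded length, with orthonormal initial costates. A diagonal subsequence of the draws, trajectories and costates converges to an infinite violation for a member of $E$. Set $T=3T_0$.

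The vectors orthogonal to the image of $\partial_{\mathbf a}F$ are the final values of singular costates. Hence $\partial_{\mathbf a}F$ has rank at least $n-1$. The same holds for every window of length at least $T_0$.

**A nonzero second variation.** Suppose the rank is $n-1$, with nonzero singular costate $(p_i)$. Choose $t\in[T_0,2T_0)$ with $\langle p_{t+1},Y_t\rangle\ne0$. An action variation $\mathbf b$ induces state variations $\delta_0=0$ and $\delta_{i+1}=A_i\delta_i+B_ib_i$. The chain rule gives

$$
\langle p_T,\partial^2_{\mathbf a}F[\mathbf b,\mathbf b']\rangle=\sum_{i<T}\bigl\langle p_{i+1},D^2f(x_i)[(\delta_i,b_i),(\delta'_i,b'_i)]\bigr\rangle. \tag{4}
$$

Variations before time $t$ can produce any $\delta_t\in p_t^\perp$, and this hyperplane contains $-A_t^{-1}B_te_1$. Choose $\mathbf b$ with this value of $\delta_t$, with $b_t=e_1$, and with $b_i=0$ for $i>t$. Then $\delta_i=0$ for $i>t$.

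Variations after time $t$ can produce any $\delta_T\in p_T^\perp$. So there is $\mathbf b'$ that vanishes before time $t$ and has $b'_t=e_1$ and $\delta'_T=0$.

Both variations lie in $\ker\partial_{\mathbf a}F$. Only the term $i=t$ survives in (4), and it equals $\langle p_{t+1},Y_t\rangle\neq0$. By polarization, there are $\mathbf c\in\ker\partial_{\mathbf a}F$ and a unit vector $\nu_*=\pm p_T/\|p_T\|$ with $\langle\nu_*,\partial^2_{\mathbf a}F[\mathbf c,\mathbf c]\rangle<0$.

**Steering.** By compactness, it suffices to find $K$ near each point of $E\times\mathcal S\times\mathcal A_1^T$. Near a point of rank $n$, the implicit function theorem gives the conclusion with any $p$.

At a point of rank $n-1$, choose a subspace $\mathcal W$ that $\partial_{\mathbf a}F$ maps isomorphically onto $\nu_*^\perp$. For nearby $(f,s,\mathbf a)$, let $\nu$ be the unit normal to $\partial_{\mathbf a}F(\mathcal W)$ close to $\nu_*$. The implicit function theorem solves

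$$
F(s+x,\mathbf a+\lambda\mathbf c+\mathbf w)-F(s+y,\mathbf a)=h\,\nu
$$

for $(\mathbf w,h)\in\mathcal W\times\mathbb R$ as functions of $(x,y,\lambda)$ on a fixed neighborhood of zero. These functions vanish at zero and depend continuously on $(f,s,\mathbf a)$ in the $C^2$ norm. Differentiation gives

$$
h(x,y,0)=\langle\nu,\partial_sF\,(x-y)\rangle+O(\rho^2).
$$

At the base point, $\partial_\lambda\mathbf w=0$ and $\partial_\lambda^2h=\langle\nu_*,\partial^2_{\mathbf a}F[\mathbf c,\mathbf c]\rangle$. After shrinking the neighborhoods, we therefore have $\partial_\lambda^2h\le-c<0$ throughout.

Let $p$ be the unit vector along $(\partial_sF)^\top\nu$, which is bounded away from zero by admissibility. For large $K$, the hypotheses give $0\le h(x,y,0)\le O(\rho)$. Also,

$$
h(x,y,\lambda)+h(x,y,-\lambda)\le2h(x,y,0)-c\lambda^2.
$$

Hence $h$ vanishes at some $\lambda=O(\sqrt\rho)$. Take $\mathbf a'=\mathbf a+\lambda\mathbf c+\mathbf w$. ∎

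### A.3 Proof of Lemma 3

Constants may depend on $E$ and the reward. They do not depend on $k,u,\gamma,\varepsilon$ or $z$. Write $V=V^+_{f,u,\varepsilon}$, $\psi_j=\psi_{k,j}$ and $\operatorname{unit}(v)=v/\|v\|$.

**Reference orbits.** For each state in $\mathcal S$, fix an action and a next state that attain the maximum in the Bellman equation for $V$. Iterating from $z$ gives its *reference orbit* $(z_t,a_t)_{t\ge0}$. For large $k$, this orbit stays in $\mathcal K$ by admissibility. The reference orbit of $z_t$ is a tail of that of $z$.

Let $p(z)$ be the vector from Lemma 2 for $(z,(a_0,\dots,a_{T-1}))$. Put

$$
\Phi_{t',t}=\partial_sf(z_{t'-1},a_{t'-1})\cdots\partial_sf(z_t,a_t),\qquad \Phi_{t,t}=\mathrm{Id}.
$$

For $0\le t'-t\le2T$, these matrices and their inverses have bounded norms.

**Leaders.** Say that $j$ is *near* a state-action pair if the pair is within $\ell$ of the support of $\psi_j$. Let $\mathcal N_j$ be the set of states within $\varepsilon$ of $f(x)$ for some $x\in\mathcal K$ that $j$ is near. It is a compact subset of $\mathcal S$ of diameter at most $C_0\ell$.

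When $\mathcal N_j$ is nonempty, let its *leader* $c_j$ maximize $V$ on it, and choose $d_j\in\mathcal U$ within $1/4$ of $p(c_j)$. Call a state $z$ *aligned* if

$$
\bigl\langle\operatorname{unit}(\Phi_{T,t}^\top\,p(z_T)),\,p(c_j)\bigr\rangle\ge\tfrac12 \tag{5}
$$

for all $1\le t\le T$ and all $j$ near $(z_{t-1},a_{t-1})$.

**The itinerary.** Each $z\in\mathcal S$ is assigned a duration and a successor $z'$. If $z_T$ is aligned, the duration is $T$ and $z'=z_T$.

If $z_T$ is not aligned, fix $t\in(T,2T]$ and $j$ near $(z_{t-1},a_{t-1})$ such that $\nu=\operatorname{unit}(\Phi_{2T,t}^\top\,p(z_{2T}))$ has $\langle\nu,p(c_j)\rangle<1/2$. Then $\|\nu-p(c_j)\|>1$. Put $\chi=\operatorname{unit}(\Phi_{t,0}^{-\top}p(z))$. By the triangle inequality, we can fix $v\in\{p(c_j),\nu\}$ with $\|v-\chi\|\ge1/2$. The vector $h=v-\chi$ satisfies

$$
\langle v,h\rangle=-\langle\chi,h\rangle=\tfrac12\|h\|^2\ge\tfrac18. \tag{6}
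$$

If $v=p(c_j)$, the duration is $t$ and $z'=c_j$. If $v=\nu$, the duration is $2T$ and $z'=z_{2T}$.

Since $z_t\in\mathcal N_j$, we have $V(c_j)\ge V(z_t)$. So in every case the successor is worth at least as much as the reference state it replaces.

Starting from the given $z$, concatenate these pieces of reference orbits until their total length $N$ first reaches or exceeds $kH$. Call the resulting pairs $(\bar z_i,\bar a_i)$, $i<N$. The Bellman equation gives

$$
V(z)\le(1-\gamma)\sum_{i<N}\gamma^ir(\bar z_i,\bar a_i)+\gamma^N,\qquad\gamma^N\le e^{-k}\le\ell. \tag{7}
$$

Let $I$ be the set of indices near these pairs. It has the stated size, since $N\le kH+2T$. Choose $d\in\mathcal U$ within $1/4$ of $p(z)$. None of these choices depends on $g$.

**The policy.** We follow the itinerary under the dynamics $g$, against arbitrary disturbances of size $\varepsilon$. At the start of a piece with reference state $z$, the actual state will be $z+x$, where

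$$
\langle p(z),x\rangle\ge\theta\|x\|,\qquad\|x\|\le\ell/\theta,\qquad\text{and either $z$ is aligned or }\|x\|\ge\ell^3. \tag{8}
$$

The constant $\theta\in(0,1/2]$ is fixed below. The initial states in the lemma satisfy (8).

In each piece the policy observes $x$ and selects a vector $y$. It plays the $T$ actions given by Lemma 2, and then plays the reference actions until the piece ends. Write $(s_t,a'_t)$ for the actual pairs. Actual and reference transitions both differ from $f$ by $O(\ell^q)$. Consequently, within the piece,

$$
\|(s_t,a_t')-(z_t,a_t)\|=O\bigl(\sqrt{\|x\|+\|y\|}+\ell^q\bigr), \tag{9}
$$

$$
s_t=z_t+\Phi_{t,0}\,y+O(\|y\|^2+\ell^q)\qquad(t\ge T). \tag{10}
$$

For (10), note that under $f$ the steered trajectory agrees, from time $T$ on, with the trajectory from $z+y$ under the reference actions.

Let $x'$ be the final displacement from $z'$. We verify (8) for $(z',x')$ in three cases.

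*Case 1: $z_T$ is aligned and $\|x\|<\ell^3$.* By (8), $z$ is aligned too. Take $y=0$, which Lemma 2 permits for large $k$. The deviation in (9) is $O(\ell^{3/2})\le\ell$. So every $j$ with $\psi_j(s_{t-1},a'_{t-1})>0$ is near $(z_{t-1},a_{t-1})$ and belongs to $I$. Since the splines sum to one,

$$
\Sigma:=\sum_{t=1}^T\sum_j\psi_j(s_{t-1},a'_{t-1})\,\|\zeta_j\|\ \ge\ M\varepsilon,\qquad\Sigma=O(\ell^q).
$$

Under $f$ and without disturbances, the steered trajectory would end at $z_T+O(\varepsilon)$. The Jacobians between that trajectory and the actual one are within $O(\ell)$ of the reference Jacobians. The mean value formula therefore gives

$$
x'=\sum_{t=1}^T\sum_j\psi_j(s_{t-1},a'_{t-1})\,\Phi_{T,t}\,\zeta_j+O(\ell\Sigma+\varepsilon).
$$

By (5) and $\|d_j-p(c_j)\|\le1/4$, each nonzero term has $\langle p(z_T),\Phi_{T,t}\zeta_j\rangle\ge c\|\zeta_j\|$ for a constant $c>0$. For large $M$ and $k$, it follows that $\langle p(z_T),x'\rangle\ge c\Sigma/2$ and $\|x'\|=O(\Sigma)$. Since $z'=z_T$ is aligned, (8) holds if $\theta$ is small enough.

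*Case 2: $z_T$ is aligned and $\|x\|\ge\ell^3$.* Take $y=\tfrac12\theta\ell^3\operatorname{unit}(\Phi_{T,0}^{-1}p(z_T))$. Then $\langle p(z),x-y\rangle\ge\theta\|x\|/2$ and $\|x\|+\|y\|\le2\|x\|$, so Lemma 2 applies for large $k$. By (10), $x'=\lambda\,p(z_T)+O(\ell^4)$ with $\lambda$ positive and of order $\theta\ell^3$. Since $z'=z_T$ is aligned, (8) holds for large $k$.

*Case 3: $z_T$ is not aligned.* With $t$ and $h$ from the itinerary, take $y=16C_0\ell\,\Phi_{t,0}^{-1}h$. By (6), $\langle p(z),y\rangle\le-c\ell$ for a constant $c>0$. Hence $\langle p(z),x-y\rangle\ge c\ell$, while $\|x\|+\|y\|=O(\ell/\theta)$. Lemma 2 applies for large $k$.

If $v=p(c_j)$, then (10) gives $x'=16C_0\ell h+(z_t-c_j)+O(\ell^2)$. By (6),

$$
\langle p(c_j),x'\rangle\ge2C_0\ell-C_0\ell-O(\ell^2).
$$

If $v=\nu$, then (10) gives $x'=16C_0\ell\,\Phi_{2T,t}h+O(\ell^2)$. By (6),

$$
\langle p(z_{2T}),x'\rangle\ge2C_0\ell\,\|\Phi_{2T,t}^\top\,p(z_{2T})\|-O(\ell^2).
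$$

In both subcases $\langle p(z'),x'\rangle\ge c'\ell$ for a constant $c'>0$, and $\|x'\|=O(\ell)$. In particular $\|x'\|\ge\ell^3$, and (8) holds if $\theta$ is small enough.

The constants that restrict $\theta$ in Cases 1 and 3 do not depend on $\theta$. We can therefore fix $M$, then $\theta$, and then take $k$ large.

By (8) and (9), the actual pairs stay within $O(\sqrt\ell)$ of $(\bar z_i,\bar a_i)$ for all $i<N$. Thus the actions lie in $\mathcal A_{u+C\sqrt\ell}$, and each reward is within $O(\sqrt\ell)$ of its reference value. Later rewards are nonnegative. Combining this with (7) proves the lemma. ∎

### A.4 Proof of Lemma 4

Fix $\lambda\in[0,1]$. A *certificate* $c$ consists of an index set $I$ with $|I|\le w$, together with points $b_j\in\mathcal B$ and directions $d_j\in\mathcal U$ for $j\in I$. For $0\le i\le D$, let $Q_i(c)$ be the set of $\xi$ with

$$
\xi_j\in b_j+[\eta,2\tau]\,d_j\quad(j\in I,\ j\le i),\qquad
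\xi_j\in b_j+[0,2\tau]\,d_j\quad(j\in I,\ j>i).
$$

The blocks outside $I$ are unrestricted. Call $c$ *valid* if $G^-\ge\lambda-\Delta$ at every point of $Q_D(c)$ whose blocks outside $I$ lie in $\mathcal B$.

Let $U_i$ be the union of $Q_i(c)$ over valid certificates. These certificates form a compact family, so $U_0\supseteq\dots\supseteq U_D$ are closed. By hypothesis,

$$
\Omega\cap\{G^-+\Delta<\lambda\le G^+\}\subseteq U_0\setminus U_D. \tag{11}
$$

Write $d^{(j)}$ for the vector with $d$ in block $j$ and zero elsewhere. Define

$$
Z_{j,d}=\{\xi\notin U_j:\ \xi+td^{(j)}\in U_j\text{ for all }t\in[\eta,\tau]\}.
$$

A point of $U_{j-1}\setminus U_j$ lies in some $Q_{j-1}(c)$ with $c$ valid, $j\in I$ and $\xi_j\in b_j+[0,\eta)\,d_j$. It therefore lies in $Z_{j,d_j}$. So the sets $Z_{j,d}$ cover $U_0\setminus U_D$.

Let $L=\lfloor\tau/\eta\rfloor$. We claim that any point $\xi'$ lies in $Z_{j,d}+i\eta\,d^{(j)}$ for at most $w|\mathcal U|$ triples $(j,d,i)$ with $1\le i\le L$.

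For fixed $(j,d)$, at most one $i$ occurs, because two points of $Z_{j,d}$ cannot differ by $td^{(j)}$ with $t\in[\eta,\tau]$. Let $j^*$ be the largest index that occurs. Then $\xi'\in Q_{j^*}(c)$ for a valid $c$. If an occurring index $j$ were outside the index set of $c$, then

$$
\xi'-i\eta\,d^{(j)}\in Q_{j^*}(c)\subseteq U_{j^*}\subseteq U_j,
$$

which contradicts membership in $Z_{j,d}$. So at most $w$ indices occur, and the claim follows.

By the condition on $\varphi$, each of these translates of $Z_{j,d}$ has probability at least $\frac12\mathbb P(Z_{j,d}\cap\Omega)$. The claim gives

$$
\frac L2\sum_{j,d}\mathbb P(Z_{j,d}\cap\Omega)\le w|\mathcal U|.
$$

Since $L\ge\tau/(2\eta)$, the event on the left of (11) has probability at most $4|\mathcal U|w\eta/\tau$. Integrating over $\lambda$ bounds $\mathbb E[(G^+-G^--\Delta)_+\mathbf 1_\Omega]$ by the same quantity. ∎

### A.5 Proof of Theorem 1

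Define

$$
\Gamma_H(\varepsilon)=\int_{\mathcal S}\bigl(V^+_{f,u,\varepsilon}-V^-_{f,u,\varepsilon}\bigr)\,ds .
$$

It is nonnegative, bounded, and nondecreasing in $\varepsilon$. By Lemma 1 and inner regularity, there are compact sets $E$ of regular draws with probability arbitrarily close to one. It suffices to prove the theorem almost surely on each such $E$.

**Step 1: one horizon and one scale.** For $\ell=2^{-k}$, let

$$
\varepsilon_{k,H}=\ell^{q+1}\max\{\ell^{n+m},1/H\}.
$$

We show that for large $k$, uniformly in $H\ge1$,

$$
\mathbb E\bigl[\Gamma_H(\varepsilon_{k,H})\,\mathbf 1_E\bigr]=O(\sqrt\ell). \tag{12}
$$

Write $\varepsilon=\varepsilon_{k,H}$ and $u'=u+C\sqrt\ell$, with $C$ from Lemma 3. Put

$$
\widetilde V_f(z)=\max_{d\in\mathcal U}\ \min_{t\in[\ell^3,\ell]}V^-_{f,u',\varepsilon}(z+td).
$$

Fix $z\in\mathcal S$, and condition on $u$ and on all levels other than $k$. We apply Lemma 4 to the level-$k$ coefficients, with $G^+=V^+_{f,u,\varepsilon}(z)$, $G^-=\widetilde V_f(z)$ and

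$$
\mathcal B'=[-1+k^{-2},\,1-k^{-2}]^n,\qquad\tau=k^{-5},\qquad\eta=\frac{M\varepsilon}{\sigma\ell^q}.
$$

For large $k$ we have $\eta\le\tau$. The gradient of $\log\varphi$ is $O(k^4)$ within distance $\tau$ of $\mathcal B'$, so the density condition holds. The probability that some block falls outside $\mathcal B'$ is $O(2^{k(n+m)}e^{-k^2/2})=O(\ell)$.

Let $\Omega$ be the event that all blocks lie in $\mathcal B'$ and $f\in E$. Lemma 3, with $\zeta_j=\sigma\ell^q(\xi_j'-\xi_j)$, supplies the remaining hypothesis with $\Delta=C\sqrt\ell$ and $w=Ck\min\{\ell^{-(n+m)},H\}$. Here $w\eta/\tau=O(k^6\ell)$. Therefore, uniformly in $z$,

$$
\mathbb E\bigl[(V^+_{f,u,\varepsilon}(z)-\widetilde V_f(z))\,\mathbf 1_E\bigr]=O(\sqrt\ell). \tag{13}
$$

Next fix $(f,u)$, and apply Lemma 4 to a uniform point of the closed 1-neighborhood of $\mathcal S$. Take $D=w=1$, $\Omega=\mathcal B'=\mathcal S$, $\eta=\ell^3$, $\tau=\ell/2$ and $\Delta=0$. The definition of $\widetilde V_f$ gives

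$$
\int_{\mathcal S}\bigl(\widetilde V_f-V^-_{f,u',\varepsilon}\bigr)\,ds\le O(\ell^2). \tag{14}
$$

Finally, $u$ is uniform on an interval of length $\sigma$ and $V^-\in[0,1]$. For fixed $f$ and $s$, this gives

$$
\mathbb E_u\bigl[V^-_{f,u',\varepsilon}(s)-V^-_{f,u,\varepsilon}(s)\bigr]\le C\sqrt\ell/\sigma. \tag{15}
$$

Integrating and adding the upper bounds (13), (14) and (15) proves (12).

**Step 2: comparing horizons.** If $H\le H'$, the weights $(1-\gamma')\gamma'^t$ are at least $H/H'$ times the weights $(1-\gamma)\gamma^t$. Normalized returns therefore differ by at most $1-H/H'$, and

$$
|\Gamma_H(\varepsilon)-\Gamma_{H'}(\varepsilon)|=O\bigl(\log(H'/H)\bigr). \tag{16}
$$

For long horizons we need a second comparison. Let $\Lambda$ bound $\|\partial_sf\|$ on $\mathcal K^+$ for all draws, and put $\varepsilon'=(1+2\Lambda)\varepsilon$. We claim that for small $\varepsilon$ and all $H,H'$,

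$$
\Gamma_H(\varepsilon)\le\Gamma_{H'}(\varepsilon')+O\bigl(\varepsilon+\varepsilon^{-n}(1/H+1/H')\bigr). \tag{17}
$$

Partition $\mathcal S$ into $N=O(\varepsilon^{-n})$ cells of diameter at most $\varepsilon$, and let $[s]$ be a fixed representative of the cell of $s$. Consider the rounded problem with reward $r([s],a)$, in which the next state is any point within $(1+\Lambda)\varepsilon$ of $f([s],a)$. This ball lies between the balls of radii $\varepsilon$ and $\varepsilon'$ around $f(s,a)$, and it lies inside $\mathcal S$. Up to $O(\varepsilon)$, the rounded optimistic value thus lies between $V^+_{f,u,\varepsilon}$ and $V^+_{f,u,\varepsilon'}$, and likewise for the pessimistic value.

The rounded values depend only on the cell. By their Bellman equations, they are unchanged if the action must be a function of the cell and the next cell must be a function of the cell and action. Under any such pair of strategies, the rewards are eventually periodic, with preperiod plus period at most $N$. Their partial sums, after subtracting the cycle mean, are bounded by $N$. By Abel summation, the normalized return is within $N/H$ of the cycle mean. The rounded values at horizons $H$ and $H'$ therefore differ by at most $N(1/H+1/H')$, which proves (17).

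**Step 3: all horizons and all scales.** Let $\mathcal H_k$ consist of the numbers $\exp(i\ell^{1/5})$, $i=0,1,\dots$, up to and including the first one that exceeds $\ell^{-(n+1)(n+m+q+1)}$. It has $O(k\ell^{-1/5})$ elements. By (12) and Markov's inequality,

$$
\mathbb P\bigl(f\in E\text{ and }\Gamma_H(\varepsilon_{k,H})>\ell^{1/5}\text{ for some }H\in\mathcal H_k\bigr)=O(k\,\ell^{1/10}).
$$

This is summable in $k$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur.

For $H\le\max\mathcal H_k$, apply (16) with the next point of $\mathcal H_k$. For larger $H$, apply (17) with $H'=\max\mathcal H_k$. Almost surely on $E$, we obtain a constant $c>0$ with

$$
\Gamma_H(c\,\varepsilon_{k,H})=O(\ell^{1/5})\qquad\text{for all large $k$ and all }H\ge1.
$$

The inequality $\varepsilon\le c\,\varepsilon_{k,H}$ holds as soon as

$$
\ell\ge\min\bigl\{(\varepsilon/c)^{1/(n+m+q+1)},\ (H\varepsilon/c)^{1/(q+1)}\bigr\}.
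$$

Choosing the smallest such dyadic $\ell$ gives

$$
\Gamma_H(\varepsilon)\le C\,\omega(\varepsilon)\qquad\text{for all $H$ and $\varepsilon$.} \tag{18}
$$

When this $\ell$ is not small enough for the preceding argument, $\omega(\varepsilon)$ is bounded below, and (18) holds after enlarging $C$.

**Step 4: the learned model.** Write $\varepsilon=\varepsilon_{\rm dyn}$. Every real rollout is a disturbed imagined rollout, and every disturbed imagined rollout follows $f$ up to $2\varepsilon$ per step.

An optimal policy for $V^-_{f,u,2\varepsilon}$ therefore has worst-case imagined return at least $H(V^-_{f,u,2\varepsilon}(s)-\varepsilon_{\rm rew})$ from $s$. So does $\hat\pi$, by Definition 2. The real return of $\hat\pi$ is then at least $H(V^-_{f,u,2\varepsilon}(s)-2\varepsilon_{\rm rew})$, while no policy earns more than $HV^+_{f,u,2\varepsilon}(s)$. Integrating against the bounded initial density and using (18) gives (2).

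Both $J^*(\mathcal M)$ and $J^*(\hat{\mathcal M})$ lie between $H\,\mathbb EV^-_{f,u,\varepsilon}(s_0)$ and $H\,\mathbb EV^+_{f,u,\varepsilon}(s_0)$, the second up to an additive $H\varepsilon_{\rm rew}$. With (18), this gives (3). ∎

### A.6 Proof of Proposition 1

**(a)** On $\mathcal S=[-2,2]$, take

$$
f_0(s,a)=s+\frac{s^2(1-s)-a^2}{100},\qquad r(s)=\min\{1,\max\{s,0\}\},
$$

with $s_0$ uniform on $[-1,0]$. The map is admissible and increasing in $s$. It sends nonpositive states to nonpositive states, so $J^*(\mathcal M)=0$.

In the model $\hat f=f_0+\varepsilon$, the action $0$ raises the state by at least $\varepsilon$ per step until it reaches $1$. The state then stays at or above $1$. Thus $(1-\gamma)J^*(\hat{\mathcal M})\to1$. This $f_0$ is regular, since $Y_t=-1/50$, so regularity alone does not imply Theorem 1.

**(b)** On $\mathcal S=\mathbb R/\mathbb Z$, take $f_0(s,a)=2s$ and $r(s)=\cos^2(\pi s)$, with $s_0$ uniform. For small $\sigma$, the map $f(\cdot,0)$ is expanding. It has a fixed point near $0$ and a period-two orbit near $\{1/3,2/3\}$. A $C^2$ expanding circle map has an ergodic invariant probability measure equivalent to Lebesgue measure (Krzyżewski and Szlenk, 1969), so almost every orbit is dense.

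For a point $s_*$, let the model output $s_*$ when $|f(s,a)-s_*|\le\varepsilon$, and $f(s,a)$ otherwise. Under $\pi\equiv0$, almost every imagined rollout reaches $s_*$. If $s_*$ is the fixed point, the normalized imagined return tends to a limit above $0.9$. If $s_*$ has period two, the limit is below $0.3$. At least one of these two models has the stated error.

**(c)** On $\mathcal S=[-2,2]$, take

$$
f_0(s,a)=s+\frac{s-s^3+a/10}{20},\qquad r(s)=\max\{0,\tfrac12-|s-\tfrac14|\},
$$

with $s_0$ uniform on $[0.098,0.1]$. Let $\sigma$ be small and $\varepsilon\le10^{-3}$. Then $f$ is increasing in both arguments, with $\partial_sf\le1.1$. The map $f(\cdot,-u)$ has a fixed point $s_*\approx0.101$, and $f(s,-u)>s$ on $(s_*,0.9]$. Every point of $[s_*,s_*+2\varepsilon]$ can be reached from $s_0$ in one step. Moving to $s_*$ and staying there shows that $(1-\gamma)J^*(\mathcal M)\ge\gamma\,r(s_*)$, where $r(s_*)>1/3$.

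Let

$$
\hat f(s,a)=f(s,a)-\min\{\varepsilon,(s-s_*-\varepsilon)_+\}.
$$

In this model some action holds $s_*+2\varepsilon$ fixed. Its normalized optimal value therefore satisfies $\hat V(s_0)\ge\gamma\,r(s_*+2\varepsilon)$.

Let $\tau\le\infty$ be the first time that the imagined rollout of $\pi_\gamma$ exceeds $s_*+\varepsilon$. If $\tau<\infty$, then $s_\tau$ can be reached from $s_0$ in two steps, through $\max\{s_*,s_{\tau-1}\}$. Hence $\hat V(s_\tau)\le\gamma^{-2}\hat V(s_0)$. Rewards before time $\tau$ are at most $r(s_*+\varepsilon)$, so

$$
(1-\gamma^\tau)\bigl(\hat V(s_0)-r(s_*+\varepsilon)\bigr)\le\gamma^{-2}-1.
$$

Since $r(s_*+2\varepsilon)=r(s_*+\varepsilon)+\varepsilon$, this forces $\gamma^\tau\to1$ as $\gamma\to1$, uniformly in $s_0$.

The real and imagined rollouts agree up to time $\tau$. Whatever actions follow, the real state passes $3/4$ within a number of further steps bounded independently of $\gamma$, and it earns no reward after that. Hence $(1-\gamma)J(\pi_\gamma,\mathcal M)\to0$. ∎
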